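\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Aop}{\mathfrak{A}}
\newcommand{\Bop}{\mathfrak{B}}
\newcommand{\Cop}{\mathfrak{C}}
\newcommand{\Eop}{\mathfrak{E}}
\newcommand{\Qop}{\mathfrak{Q}}

\begin{document}
\title{Synchronization of Boundary-Actuated Semilinear Systems over Directed Graphs: The Optimal Margin in the Eigenvalue Test}
\author{Claude}
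\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study well-posed networks of identical boundary-actuated systems on a Hilbert space, with a Lipschitz nonlinearity subject to an incremental quadratic constraint. The graph is fixed, directed, and has a spanning tree. To its Laplacian $L$ we associate a number $\kappa(L)\in[1,\infty]$, determined by finite-dimensional semidefinite programs. When $\kappa(L)$ is finite, one operator inequality per nonzero eigenvalue of $L$, with the constraint widened by the factor $\kappa(L)$, guarantees global exponential synchronization. The Lyapunov operators may depend on the eigenvalue and need not be coercive. The factor is optimal for each graph: for every factor in $[1,\kappa(L))$, some hyperbolic agent passes the test and fails to synchronize. Thus the test of Ferrante, Casadei, and Prieur for undirected graphs is valid for all agents exactly when $\kappa(L)=1$. For semilinear hyperbolic systems, we derive matrix inequalities for analysis and design.
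\end{abstract}

\section{Introduction}
Vehicle formations, sensor arrays, and coupled oscillators often consist of many copies of one system, and it is desirable to certify their synchronization by computations of the size of a single agent. For linear agents, it suffices to check one system per nonzero eigenvalue of the Laplacian \cite{fax}. The same reduction governs local synchronization of nonlinear agents \cite{pecora}, even for nondiagonalizable Laplacians \cite{nishikawa}. Global results are more restrictive. Eigenvalue conditions for Lur'e agents on undirected graphs are given in \cite{zhang}. On directed graphs, one uses Lyapunov functions built from pairwise differences \cite{wuchua,wu05}. These lead to eigenvalue conditions when the Laplacian is normal, and to other graph quantities in general; see \cite{wu20}.

For agents described by partial differential equations (\emph{PDEs}), early results concern parabolic dynamics \cite{demetriou,pilloni}. Leader-follower problems are solved in \cite{aguilar} for wave equations and in \cite{kabalan} for parabolic equations with in-domain coupling. Linear parabolic agents on directed graphs are treated in \cite{deutscher} by backstepping, and in \cite{bi} for directed cycles with disturbances. The work closest to ours is \cite{fcp}, where Ferrante, Casadei, and Prieur consider abstract semilinear boundary-actuated agents. Their main result \cite[Proposition~2]{fcp} gives global exponential synchronization if the Laplacian is symmetric and a single coercive operator satisfies a dissipation inequality at all its nonzero eigenvalues.

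In this paper, we determine what becomes of that test on an arbitrary directed graph with a spanning tree. We keep the assumptions of \cite{fcp} on the nonlinearity and on well-posedness, and make three contributions. i)~We define a constant $\kappa(L)$ and, when it is finite, prove that the test remains valid if the quadratic constraint is widened by this factor. For a Lipschitz bound $\gamma$, this means testing with $\kappa(L)\gamma$. The Lyapunov operators need be neither common nor coercive, which strictly improves \cite{fcp} already on undirected graphs. ii)~We prove that no smaller factor works for all agents. In particular, no factor works when $\kappa(L)=\infty$, and this occurs for a ring of three agents. iii)~We show that $\kappa(L)=1$ for many directed graphs, including acyclic graphs, a nonempty open set of weighted digraphs, and the graph simulated in \cite{fcp}, which does not satisfy the symmetry hypothesis of that paper.

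Section~\ref{sec:prelim} defines $\kappa(L)$ and collects background material. Section~\ref{sec:main} proves the two main theorems. Hyperbolic agents are the subject of Section~\ref{sec:hyp}, and Section~\ref{sec:ex} works out two examples. Auxiliary proofs are deferred to the Appendix.

\section{Basic Notions and Preliminaries}\label{sec:prelim}
\subsubsection{Notation}
We write $\one$ for the vector of ones, $\mathbb{D}^m_+$ for the positive diagonal $m\times m$ matrices, $|\cdot|$ for Hilbert norms, $\|\cdot\|$ for operator norms, and $d(x,\mathcal{S})$ for the distance to a set. The conjugate transpose is $M^*$, and $\bullet$ marks blocks determined by Hermitian symmetry. The complexification of a real space $\mathcal{H}$ is $\mathcal{H}_\CC$. Operators extend to it by linearity, and quadratic forms by $\sigma(p+\mathrm{i}p')=\sigma(p)+\sigma(p')$. Inequalities between forms are pointwise.

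\subsubsection{Graph theory}
Consider $n\ge2$ nodes, and let $a_{ij}\ge0$ be the weight of the edge from $j$ to $i$. The Laplacian $L=[\ell_{ij}]$ is given by $(Lv)_i=\sum_ja_{ij}(v_i-v_j)$, and $\Lambda\subset\CC$ is the set of its nonzero eigenvalues.

\begin{assumption}\label{as:graph}
The graph has a directed spanning tree. Equivalently, $0$ is an algebraically simple eigenvalue of $L$.\hfill$\circ$
\end{assumption}

A \emph{cluster subspace} is a subspace $V\subset\R^n$ that is defined by equations of the form $v_i=v_j$ and satisfies $LV\subset V$. These subspaces correspond to external equitable partitions \cite{schaub}, and they include $\R^n$ and $\R\one$. A \emph{mode} of $V$ is a nonzero real-linear map $\psi\colon V\to\CC$ such that $\psi(Lv)=\lambda\psi(v)$ on $V$ for some $\lambda\in\Lambda$. Every mode vanishes at $\one$. We call \emph{modal forms} and \emph{difference forms} on $V$, respectively, the quadratic forms
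\begin{equation}\label{eq:forms}
N(v)=\sum_{a}|\psi_a(v)|^2,\qquad D(v)=\sum_{i<j}d_{ij}(v_i-v_j)^2,
\end{equation}
where the $\psi_a$ are finitely many modes of $V$, possibly none, and $d_{ij}\ge0$. Modal forms decouple the linear part of a network. Difference forms, which go back to \cite{wuchua}, are compatible with incremental constraints. The next definition measures the gap between the two.

\begin{definition}\label{def:kappa}
For $\theta\in[1,\infty)$, a \emph{$\theta$-pair} on $V$ consists of a modal form $N\ne0$ and a difference form $D$ such that
\begin{equation}\label{eq:pair}
N\le D\le\theta^2N\quad\text{on }V.
\end{equation}
Its \emph{kernel} is the common null space of $N$ and $D$ in $V$. Let $\theta(V)$ be the infimum of the $\theta$ for which a $\theta$-pair on $V$ exists, with $\inf\emptyset=\infty$. We set
\[
\kappa(L):=\max\{\theta(V)\colon V\ne\R\one\text{ is a cluster subspace}\}.
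\]
\end{definition}

The following two results are proved in the Appendix.

\begin{lemma}\label{lem:chain}
Let Assumption~\ref{as:graph} hold. The modal forms and the difference forms on a cluster subspace $V\neq\R\one$ are closed convex cones, and $\theta(V)$ is attained if finite. For $\theta\in[1,\infty)$, one has $\kappa(L)\le\theta$ if and only if there are cluster subspaces
\begin{equation}\label{eq:chain}
\R^n=V_0\supsetneq V_1\supsetneq\dots\supsetneq V_p=\R\one
\end{equation}
and, for each $k<p$, a $\theta$-pair on $V_k$ with kernel $V_{k+1}$.\hfill$\circ$
\end{lemma}

For fixed $V$ and $\theta$, finding a pair with $\tr N=1$ is a semidefinite feasibility problem. By Lemma~\ref{lem:chain}, there is no need to enumerate the cluster subspaces. One finds an optimal pair on $\R^n$, passes to its kernel, and repeats. There are at most $n-1$ steps, and $\kappa(L)$ is the largest value encountered.

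\begin{proposition}\label{prop:classes}
Let Assumption~\ref{as:graph} hold, and let $L_1,\dots,L_s$ be the principal submatrices of $L$ on the strongly connected components.
\begin{itemize}
\item[(i)] If $(\Delta_kU_k)^{-1}L_k\Delta_kU_k$ is diagonal for each $k$, with $\Delta_k$ positive diagonal and $U_k$ complex invertible, then $\kappa(L)\le\max_k\|U_k\|\|U_k^{-1}\|$.
\item[(ii)] If $L$ is symmetric with simple eigenvalues, then $\kappa(L')=1$ for every directed Laplacian $L'$ sufficiently close to $L$.\hfill$\circ$
\end{itemize}
\end{proposition}

By item (i), $\kappa(L)$ is finite whenever all $L_k$ are diagonalizable. It equals $1$ for normal Laplacians, for acyclic graphs, and whenever there are $\pi_i>0$ with $\pi_ia_{ij}=\pi_ja_{ji}$ inside each component.

\subsubsection{Abstract dynamical systems}
Let $\mathcal{A}$ generate a strongly continuous semigroup $\mathscr{T}$, and let $\mathcal{F}$ be globally Lipschitz. Solutions to $\dot x=\mathcal{A}x+\mathcal{F}(x)$ are the continuous solutions to
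\begin{equation}\label{eq:mild}
x(t)=\mathscr{T}(t)x(0)+\int_0^t\mathscr{T}(t-s)\mathcal{F}(x(s))\,ds.
\end{equation}
This agrees with the notion used in \cite[Proposition~1]{fcp}. Solutions are unique, global, and obtained by Picard iteration \cite[Section~6.1]{pazy}. By Gronwall's inequality, for each $T>0$ there is $M_T\geq1$ such that the flow $\Phi_t$ satisfies
\begin{equation}\label{eq:flow}
|\Phi_tx-\Phi_tx'|\le M_T|x-x'|\qquad\forall t\in[0,T].
\end{equation}
A closed set $\mathcal{S}$ is \emph{globally exponentially stable} (GES) if there are $c,\omega>0$ with $d(\Phi_tx,\mathcal{S})\le ce^{-\omega t}d(x,\mathcal{S})$ for all $x$ and $t\ge0$.

We use two facts on transport equations. For $S\in\mathbb{D}^m_+$ and any real matrix $M$, the operator $-S\frac{d}{d\chi}$ with domain $\{x\in H^1\colon x(0)=Mx(1)\}$ generates a strongly continuous semigroup on $L^2((0,1);\R^m)$ \cite[Appendix~A]{bastin}. Moreover, for a Hermitian $C^1$ weight $W$ and $x\in H^1$,
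\begin{equation}\label{eq:parts}
-2\re\int_0^1x^*Wx'\,d\chi=x(0)^*W(0)x(0)-x(1)^*W(1)x(1)+\int_0^1x^*W'x\,d\chi.
\end{equation}

\subsubsection{Kronecker products}
For a matrix $Z$ and an operator $\Pi$, $Z\otimes\Pi$ is the block operator $[z_{ij}\Pi]$. For vectors, $v\otimes x=(v_1x,\dots,v_nx)$. Given a cluster subspace $V$ and a real Hilbert space $\mathcal{H}$, let $\mathcal{H}_V$ be the span of the $v\otimes x$ with $v\in V$ and $x\in\mathcal{H}$. It is the closed subspace of $\mathcal{H}^n$ defined by the same equalities as $V$. A mode $\psi$ of $V$ induces a bounded map $\mathcal{H}_V\to\mathcal{H}_\CC$ by $\psi(v\otimes x)=\psi(v)x$.

\section{Synchronization of Abstract Boundary-Actuated Systems over Directed Graphs}\label{sec:main}
The agents and the coupling are those of \cite{fcp}:
\begin{equation}\label{eq:agent}
\dot x_i=\Aop x_i+\Eop f(\Qop x_i),\qquad\Bop x_i=Bu_i,\qquad u_i=K\sum_{j=1}^n\ell_{ij}\Cop x_j.
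\end{equation}
Here $\X,\mathcal{Q},\mathcal{E}$ are real Hilbert spaces, $x_i\in\X$, and $\Qop\colon\X\to\mathcal{Q}$ and $\Eop\colon\mathcal{E}\to\X$ are bounded linear operators. The linear operators $\Aop$, $\Bop$, and $\Cop$ are defined on $\dom\Aop\subset\X$, with values in $\X$, a real vector space $\mathcal{U}$, and $\R^{n_y}$, respectively. The map $B\colon\R^{n_u}\to\mathcal{U}$ is linear, and $K\in\R^{n_u\times n_y}$.

\begin{assumption}\label{as:iqc}
The map $f\colon\mathcal{Q}\to\mathcal{E}$ is globally Lipschitz, and there are bounded nonnegative quadratic forms $\sigma_\pm(p)=\langle p,\mathcal{K}_\pm p\rangle$ on $\mathcal{Q}\oplus\mathcal{E}$, with $\mathcal{K}_\pm$ selfadjoint, such that
\[
(\sigma_+-\sigma_-)\big(q-q',f(q)-f(q')\big)\ge0\qquad\forall q,q'\in\mathcal{Q}.
\]
\end{assumption}

This is \cite[Assumption~2]{fcp}, since every bounded selfadjoint operator is a difference of nonnegative ones. Any such splitting may be used. The \emph{widened} form is
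\[
\sigma_\theta:=\theta^2\sigma_+-\sigma_-.
\]
For a $\gamma$-Lipschitz map, $\sigma_+(q,w)=\gamma^2|q|^2$ and $\sigma_-(q,w)=|w|^2$, so widening replaces $\gamma$ with $\theta\gamma$.

With $F(\bx):=(f(\Qop x_i))_{i=1}^n$, the network is
\begin{equation}\label{eq:net}
\dot\bx=\mathcal{A}\bx+(I_n\otimes\Eop)F(\bx),\qquad\mathcal{A}:=I_n\otimes\Aop,\qquad
\dom\mathcal{A}:=(\dom\Aop)^n\cap\ker(I_n\otimes\Bop-L\otimes BK\Cop).
\end{equation}
The synchronization set is $\mathcal{S}:=\X_{\R\one}=\{\bx\colon x_1=\dots=x_n\}$.

\begin{assumption}\label{as:wp}
The operator $\mathcal{A}$ generates a strongly continuous semigroup $\mathscr{T}$ on $\X^n$.\hfill$\circ$
\end{assumption}

For $\lambda\in\Lambda$, let $\Aop_\lambda$ be the restriction of $\Aop$ to $(\dom\Aop)_\CC\cap\ker(\Bop-\lambda BK\Cop)$.

\begin{definition}
The network \emph{passes the eigenvalue test with margin} $\theta\in[1,\infty)$ if there are $\alpha>0$ and bounded selfadjoint operators $P_\lambda\succeq0$ on $\X_\CC$ such that
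\begin{equation}\label{eq:test}
2\re\langle P_\lambda x,\Aop x+\Eop w\rangle+\sigma_\theta(\Qop x,w)\le-\alpha|x|^2
\end{equation}
for all $\lambda\in\Lambda$, $x\in\dom\Aop_\lambda$, and $w\in\mathcal{E}_\CC$.\hfill$\circ$
\end{definition}

Triangularizing a nonsymmetric $L$ would couple the equations through unbounded boundary terms. The next lemma, proved in the Appendix, allows us to avoid these terms.

\begin{lemma}\label{lem:modes}
Let Assumptions~\ref{as:graph}--\ref{as:wp} hold. Each $\Aop_\lambda$, $\lambda\in\Lambda$, generates a strongly continuous semigroup $\mathscr{T}_\lambda$. For each cluster subspace $V$, the space $\X_V$ is forward invariant for \eqref{eq:net}. If $\bx$ is a solution in $\X_V$ and $\psi$ is a mode of $V$ with eigenvalue $\lambda$, then $z=\psi\bx$ and $w=\psi F(\bx)$ satisfy
\begin{equation}\label{eq:modal}
z(t)=\mathscr{T}_\lambda(t)z(0)+\int_0^t\mathscr{T}_\lambda(t-s)\Eop w(s)\,ds.
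\end{equation}
\end{lemma}

\begin{theorem}\label{thm:suff}
Let Assumptions~\ref{as:graph}--\ref{as:wp} hold, with $\kappa(L)<\infty$. If the network passes the eigenvalue test with a margin $\theta\ge\kappa(L)$, then $\mathcal{S}$ is GES for \eqref{eq:net}.
\end{theorem}

\begin{IEEEproof}
We synchronize the network one level of \eqref{eq:chain} at a time. Nested invariant subspaces are used for finite-dimensional networks in \cite{pham}. Step~3 follows Datko's argument \cite{datko}; see also \cite{mironchenko}.

\emph{Step 1: Dissipation in one mode.} There is $c_0>0$ such that, for all $\lambda\in\Lambda$, all continuous $w$, and all $z$ given by \eqref{eq:modal},
\begin{equation}\label{eq:diss}
\int_0^t\big(\alpha|z|^2+\sigma_\theta(\Qop z,w)\big)ds\le c_0|z(0)|^2\qquad\forall t\ge0.
\end{equation}
Indeed, if $z(0)\in\dom\Aop_\lambda$ and $w$ is $C^1$, then $z$ is a classical solution \cite[Section~4.2]{pazy}. Integrating \eqref{eq:test} and using $P_\lambda\succeq0$ gives \eqref{eq:diss} for any $c_0\ge\max_\lambda\|P_\lambda\|$. Both sides are continuous in $(z(0),w)\in\X_\CC\times C([0,t];\mathcal{E}_\CC)$, so the general case follows by density.

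\emph{Step 2: The constraint in modal coordinates.} Let $(N,D)$ be a $\theta$-pair on $V$, written as in \eqref{eq:forms}. For $\bx\in\X_V$, set $p_i=(\Qop x_i,f(\Qop x_i))$, so that $\mathbf{p}\in(\mathcal{Q}\oplus\mathcal{E})_V$. For each element $b$ of an orthonormal basis of $\mathcal{Q}\oplus\mathcal{E}$, the vectors $(\langle\mathcal{K}_\pm^{1/2}p_i,b\rangle)_{i=1}^n$ belong to $V$. Applying \eqref{eq:pair} to them and summing over $b$ gives
\[
\sum_a\sigma_\pm(\psi_a\mathbf{p})\le\sum_{i<j}d_{ij}\sigma_\pm(p_i-p_j)\le\theta^2\sum_a\sigma_\pm(\psi_a\mathbf{p}).
\]
We use the right inequality for $\sigma_+$ and the left one for $\sigma_-$. By Assumption~\ref{as:iqc},
\begin{equation}\label{eq:sum}
\sum_a\sigma_\theta(\psi_a\mathbf{p})\ge\sum_{i<j}d_{ij}(\sigma_+-\sigma_-)(p_i-p_j)\ge0.
\end{equation}

\emph{Step 3: Decay within one level.} Take the chain \eqref{eq:chain} and its pairs from Lemma~\ref{lem:chain}. Let $\bx$ be a solution in $\X_{V_k}$, and put $\delta(t)=d(\bx(t),\X_{V_{k+1}})$. The modal form $N$ of the $k$th pair and the form $d(\cdot,V_{k+1})^2$ have the same kernel in $V_k$, so each is bounded by a multiple of the other. Expanding in an orthonormal basis of $\X$, the same holds for $\sum_a|\psi_a\bx(t)|^2$ and $\delta(t)^2$.

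By Lemma~\ref{lem:modes}, \eqref{eq:diss} applies to each $\psi_a\bx$ from any initial time. Summing over $a$ and using \eqref{eq:sum}, we obtain $c>0$, independent of the solution, such that
\[
J(t):=\int_t^\infty\delta(s)^2ds\le c\,\delta(t)^2\qquad\forall t\ge0.
\]
Thus $\dot J\le-J/c$ and $J(t)\le ce^{-t/c}\delta(0)^2$. Since $\X_{V_{k+1}}$ is invariant, \eqref{eq:flow} gives $\delta(t)\le M_1\delta(s)$ for $0\le t-s\le1$. Therefore $\delta(t)\le M_1\delta(0)$ on $[0,1]$, and $\delta(t)^2\le M_1^2J(t-1)$ for $t\ge1$. This proves that $\X_{V_{k+1}}$ is GES for the flow restricted to $\X_{V_k}$.

\emph{Step 4: Induction along the chain.} Write $\delta_k(\bx)=d(\bx,\X_{V_k})$. Suppose that $\X_{V_k}$ is GES in $\X^n$, which is trivial for $k=0$. By Step~3, there is $T>0$ such that $\delta_k\circ\Phi_T\le\delta_k/2$ on $\X^n$ and $\delta_{k+1}\circ\Phi_T\le\delta_{k+1}/2$ on $\X_{V_k}$. The orthogonal projection $\bx'$ of $\bx$ onto $\X_{V_k}$ satisfies $\delta_{k+1}(\bx')\le\delta_{k+1}(\bx)$. Hence
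\[
\delta_{k+1}(\Phi_T\bx)\le|\Phi_T\bx-\Phi_T\bx'|+\delta_{k+1}(\Phi_T\bx')\le M_T\delta_k(\bx)+\tfrac12\delta_{k+1}(\bx).
\]
Since $\delta_k\le\delta_{k+1}$, iteration gives $\delta_{k+1}(\Phi_{jT}\bx)\le(1+2jM_T)2^{-j}\delta_{k+1}(\bx)$. Between consecutive multiples of $T$, this distance grows at most by the factor $M_T$. So $\X_{V_{k+1}}$ is GES in $\X^n$, and the induction ends at $\X_{V_p}=\mathcal{S}$.
\end{IEEEproof}

\begin{remark}\label{rem:compare}
In \cite[Proposition~2]{fcp}, $L$ is orthogonally diagonalizable, so $\kappa(L)=1$. After division by its scalar multiplier, the inequality assumed there is \eqref{eq:test} with $\theta=1$ and one real coercive $P_\lambda=P$. Theorem~\ref{thm:suff} therefore contains that result.

The inclusion is strict even on undirected graphs. Take the path on three nodes, for which $\Lambda=\{1,3\}$, and two unit-speed transport equations with $x_i(0)=Hx_i(1)+u_i$ and $\Cop x=x(1)$. Choose $H+K=\left[\begin{smallmatrix}0&2\\0&0\end{smallmatrix}\right]=(H+3K)^\top$ and $\sigma_1=|q|^2-|w|^2$. If $\|\Eop\|$ and $\|\Qop\|$ are small, \eqref{eq:parts} gives \eqref{eq:test} with $P_1=e^{-\chi}\diag(1,12)$ and $P_3=e^{-\chi}\diag(12,1)$. A common coercive $P$ would make $\mathscr{T}_1$ and $\mathscr{T}_3$ contractive in one norm. This is impossible, since $\mathscr{T}_1(1)\mathscr{T}_3(1)$ has the eigenvalue $4$.
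\end{remark}

We now show that the margin cannot be reduced. The obstruction is provided by the following lemma, whose proof is in the Appendix.

\begin{lemma}\label{lem:witness}
Let Assumption~\ref{as:graph} hold and $1\le\vartheta<\kappa(L)$. There are $m\le n-1$, a $1$-Lipschitz map $h\colon\R^m\to\R^m$, a real $m\times m$ matrix polynomial $\Gamma(s)=\sum_{k=0}^{n-2}s^k\Gamma_k$, and $\boldsymbol\xi,\boldsymbol\eta\in(\R^m)^n$ such that the $\eta_i$ are not all equal and
\begin{equation}\label{eq:witness}
\eta_i=h(\xi_i)\quad\forall i,\qquad\boldsymbol\xi=\sum_{k=0}^{n-2}(L^k\otimes\Gamma_k)\boldsymbol\eta,\qquad\|\Gamma(\lambda)\|\le\frac1\vartheta\quad\forall\lambda\in\Lambda.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{as:graph} hold and $1\le\theta<\kappa(L)$. There is an agent \eqref{eq:agent}, made of transport equations on $(0,1)$ with a pointwise $1$-Lipschitz nonlinearity, with the following properties. Assumptions~\ref{as:iqc} and~\ref{as:wp} hold with $\sigma_+=|q|^2$ and $\sigma_-=|w|^2$, the network passes the eigenvalue test with margin $\theta$, and \eqref{eq:net} has an equilibrium outside $\mathcal{S}$. Either one of the following may be required in addition:
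\begin{itemize}
\item[(a)] all the $P_\lambda$ equal one real coercive operator;
\item[(b)] the output $\Cop x$ depends only on the outflow value $x(1)$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
If $n=2$, then $v_1-v_2$ is a mode and $\kappa(L)=1$. Hence $\nu:=n-2\ge1$. Apply Lemma~\ref{lem:witness} with some $\vartheta\in(\theta,\kappa(L))$.

\emph{Step 1: The agent.} The state is $(a,b,c_1,\dots,c_\nu)$, with each component in $L^2((0,1);\R^m)$. The input is $(u^1,\dots,u^\nu)$, the output is $(y^1,\dots,y^\nu)$, and $K=I$. For a parameter $\delta\in(0,1]$, the equations are
\begin{gather*}
(\partial_t+\partial_\chi)a=0,\qquad(\partial_t+\partial_\chi)b=h(a),\qquad(\partial_t+\partial_\chi)c_k=0,\\
a(0)=(1-\delta)a(1)+\delta\Big(\Gamma_0b(1)+\sum_{k=1}^\nu\Gamma_ku^k\Big),\qquad b(0)=0,\qquad c_k(0)=u^k.
\end{gather*}
Thus $\Qop$ selects $a$, and $\Eop$ injects into the equation for $b$. We set $y^1=b(1)$. In case (a), we take $\delta=1$ and $y^k=c_{k-1}(0)$ for $k\ge2$. In case (b), we take $y^k=c_{k-1}(1)$ for $k\ge2$ and choose $\delta$ below.

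In both cases, successive substitution puts the boundary conditions of the network in the form $\bx(0)=M\bx(1)$. So Assumption~\ref{as:wp} holds. By \eqref{eq:witness},
\[
\mathbf{a}(\chi)=\boldsymbol\xi,\qquad\mathbf{b}(\chi)=\chi\boldsymbol\eta,\qquad\mathbf{c}_k(\chi)=(L^k\otimes I_m)\boldsymbol\eta
\]
is an equilibrium, and it does not belong to $\mathcal{S}$.

\emph{Step 2: Reduction to a boundary inequality.} Let $r=(a,c_1,\dots,c_\nu)$, and let $\Pi$ be the diagonal projection with $r^*\Pi r=|a|^2$. For $\varepsilon>0$ and Hermitian $R_\lambda$, let $P_\lambda$ multiply $r$ and $b$, respectively, by
\[
W_\lambda(\chi)=R_\lambda-\chi(\theta^2\Pi+\varepsilon I),\qquad p(\chi)=\frac1{\varepsilon+(1+\varepsilon)\chi}.
\]
Since $p'=-(1+\varepsilon)p^2$, we have $p'|b|^2+2p\re(b^*w)-|w|^2\le-\varepsilon p^2|b|^2$. Also, $p\ge1-2\varepsilon$ on $[0,1]$. By \eqref{eq:parts}, the left side of \eqref{eq:test} is at most
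\[
r(0)^*R_\lambda r(0)-r(1)^*W_\lambda(1)r(1)-(1-2\varepsilon)|b(1)|^2-\varepsilon\int_0^1\big(|r|^2+p^2|b|^2\big)d\chi.
\]
It therefore suffices to find $\varepsilon$ and $R_\lambda$ such that $W_\lambda(1)\succ0$ and, on $\dom\Aop_\lambda$,
\begin{equation}\label{eq:bdry}
r(0)^*R_\lambda r(0)\le r(1)^*W_\lambda(1)r(1)+(1-2\varepsilon)|b(1)|^2.
\end{equation}

\emph{Step 3: Case (a).} On $\dom\Aop_\lambda$, we have $c_k(0)=\lambda^kb(1)$ and $a(0)=\Gamma(\lambda)b(1)$. Take $R_\lambda=\theta^2\Pi+2\varepsilon I$, so that $W_\lambda(1)=\varepsilon I$. The left side of \eqref{eq:bdry} is at most $(\theta^2/\vartheta^2+C\varepsilon)|b(1)|^2$, with $C$ independent of $\varepsilon$. Hence \eqref{eq:bdry} holds for small $\varepsilon$. The resulting operator is real, coercive, and independent of $\lambda$.

\emph{Step 4: Case (b).} On $\dom\Aop_\lambda$, we have $r(0)=A_\lambda r(1)+B_\lambda b(1)$, where the matrix $A_\lambda$ has only the eigenvalues $1-\delta$ and $0$. In the delay variable $\zeta$, the system $r^+=A_\lambda r+B_\lambda b$ with output $a$ has the transfer function
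\[
\frac{\delta\zeta}{1-(1-\delta)\zeta}\Big(\Gamma_0+\sum_{k=1}^\nu\lambda^k\zeta^{k-1}\Gamma_k\Big).
\]
On $|\zeta|=1$, the scalar factor has modulus at most one. As $\delta\to0$, it tends to zero uniformly outside any neighborhood of $\zeta=1$. The matrix factor equals $\Gamma(\lambda)$ at $\zeta=1$. We can thus fix $\delta$ so that the $H_\infty$ norm is below $1/\theta$ for every $\lambda\in\Lambda$.

The strict bounded real lemma \cite{desouza}, applied to the real representation and followed by averaging over multiplication by $\mathrm{i}$, gives Hermitian $R_\lambda\succ0$ and $\varepsilon>0$ such that
\[
(A_\lambda r+B_\lambda b)^*R_\lambda(A_\lambda r+B_\lambda b)\le r^*(R_\lambda-\theta^2\Pi-2\varepsilon I)r+(1-2\varepsilon)|b|^2
\]
for all complex vectors $r,b$. This implies \eqref{eq:bdry}, and taking $b=0$ shows that $W_\lambda(1)\succeq\varepsilon I$.
\end{IEEEproof}

Taking $\theta=1$ in Theorem~\ref{thm:suff} and Theorem~\ref{thm:sharp}(a) identifies the weakest hypothesis on the graph under which the test of \cite{fcp} is valid.

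\begin{corollary}\label{cor:iff}
Under Assumption~\ref{as:graph}, the following are equivalent:
\begin{itemize}
\item[(i)] $\kappa(L)=1$;
\item[(ii)] $\mathcal{S}$ is GES for every network \eqref{eq:net} with Laplacian $L$ that satisfies Assumptions~\ref{as:iqc} and~\ref{as:wp} and passes the test with margin $1$;
\item[(iii)] the same holds for those networks that pass it with one real coercive $P$.
\end{itemize}
\end{corollary}

For a Lipschitz bound, the results have a frequency-domain form. When all $\mathscr{T}_\lambda$ are exponentially stable, define
\[
g:=\max_{\lambda\in\Lambda}\sup_{\omega\in\R}\|\Qop(\mathrm{i}\omega-\Aop_\lambda)^{-1}\Eop\|.
\]
Then $1/g$ is the smallest complex stability radius of the modes \cite{pritchard}.

\begin{corollary}\label{cor:freq}
Let Assumptions~\ref{as:graph} and~\ref{as:wp} hold, let all $\mathscr{T}_\lambda$ be exponentially stable, and let $f$ be $\gamma$-Lipschitz. If $\kappa(L)<\infty$ and $\kappa(L)\gamma g<1$, then $\mathcal{S}$ is GES. For each $\theta\in[1,\kappa(L))$, some agent satisfying these standing hypotheses has $\theta\gamma g<1$ and fails to synchronize.
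\end{corollary}

\begin{IEEEproof}
For \eqref{eq:modal}, exponential stability and Plancherel's theorem give
\[
|z|_{L^2(0,t)}\le c\big(|z(0)|+|w|_{L^2(0,t)}\big),\qquad|\Qop z|_{L^2(0,t)}\le c|z(0)|+g|w|_{L^2(0,t)},
\]
with $c$ independent of $t$. If $\kappa(L)\gamma g<1$, Young's inequality yields \eqref{eq:diss} with margin $\kappa(L)$ and small $\alpha$. The proof of Theorem~\ref{thm:suff} uses the test only through \eqref{eq:diss}, so $\mathcal{S}$ is GES.

For the second claim, take the agent of Theorem~\ref{thm:sharp} with a margin $\theta'\in(\theta,\kappa(L))$, for which $\gamma=1$. By \eqref{eq:diss} with $w=0$, all orbits of $\mathscr{T}_\lambda$ are square integrable, so $\mathscr{T}_\lambda$ is exponentially stable \cite{datko}. Substituting $x=(\mathrm{i}\omega-\Aop_\lambda)^{-1}\Eop w$ into \eqref{eq:test} cancels the first term and gives $\theta'g\le1$.
\end{IEEEproof}

\begin{remark}
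Optimality is asserted for each graph over the class of all agents. A particular agent may synchronize with a smaller margin. Likewise, when $\kappa(L)=\infty$, criteria that use more than the modal systems, such as those in \cite{wu05,wu20}, may still apply.
\end{remark}

\section{Application to Semilinear Hyperbolic Systems}\label{sec:hyp}
We return to the class studied in \cite[Section~IV]{fcp}:
\begin{equation}\label{eq:hyp}
\partial_tx_i+S\partial_\chi x_i+Eh(Qx_i)=0,\qquad x_i(t,0)=Hx_i(t,1)+BK\sum_j\ell_{ij}x_j(t,1),
\end{equation}
with $S\in\mathbb{D}_+^{n_p}$ and $\X=L^2((0,1);\R^{n_p})$. Every increment $(q,w)=(q_1-q_2,h(q_1)-h(q_2))$ is assumed to satisfy
\[
s(q,w):=2q^\top G_{12}w+w^\top G_{22}w\ge0,
\]
where $G_{22}\prec0$. This makes $h$ globally Lipschitz, and Assumption~\ref{as:wp} holds for every $L$. Put $G_+:=-G_{12}G_{22}^{-1}G_{12}^\top$. Both $s_+:=q^\top G_+q$ and $s_-:=s_+-s$ are nonnegative, the latter by completing the square.

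\subsection{Conditions for synchronization}
Because the constraint holds pointwise, its multiplier may vary in space.

\begin{proposition}\label{prop:hyp}
Let Assumption~\ref{as:graph} hold and $\kappa(L)\le\theta<\infty$. Suppose that there are a continuous $\tau\colon[0,1]\to(0,\infty)$ and $C^1$ maps $R_\lambda\colon[0,1]\to\mathbb{D}^{n_p}_+$ such that, for all $\lambda\in\Lambda$,
\begin{gather}
(H+\lambda BK)^*R_\lambda(0)(H+\lambda BK)\preceq R_\lambda(1),\label{eq:h1}\\
\begin{bmatrix}R_\lambda'+\tau(\theta^2-1)Q^\top G_+Q&-S^{-1}R_\lambda E+\tau Q^\top G_{12}\\\bullet&\tau G_{22}\end{bmatrix}\prec0\quad\text{on }[0,1].\label{eq:h2}
\end{gather}
Then $\mathcal{S}$ is GES for \eqref{eq:hyp}.
\end{proposition}

\begin{IEEEproof}
Assumption~\ref{as:iqc} holds with $\sigma_\pm=\int_0^1\tau s_\pm\,d\chi$, and then $\sigma_\theta=\int_0^1\tau(s+(\theta^2-1)s_+)\,d\chi$. Let $P_\lambda$ be multiplication by $S^{-1}R_\lambda$. By \eqref{eq:parts}, the left side of \eqref{eq:test} is a boundary term plus the integral of the form \eqref{eq:h2} at $(x,w)$. The boundary term is nonpositive on $\dom\Aop_\lambda$ by \eqref{eq:h1}. The matrix in \eqref{eq:h2} is uniformly negative definite by compactness. Theorem~\ref{thm:suff} applies.
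\end{IEEEproof}

\begin{remark}
One recovers \cite[Proposition~3]{fcp} by taking $L$ symmetric, $\theta=1$, $\tau$ constant, and $R_\lambda=e^{-\mu\chi}R$.
\end{remark}

\subsection{Design of the coupling gain}
For fixed $\mu$, the next conditions are linear matrix inequalities.

\begin{corollary}\label{cor:design}
Let Assumption~\ref{as:graph} hold and $\kappa(L)\le\theta<\infty$. Suppose that $\mu>0$, $W\in\mathbb{D}_+^{n_p}$, and a real matrix $Y$ satisfy, for all $\lambda\in\Lambda$,
\[
\begin{bmatrix}-e^{-\mu}W&(HW+\lambda BY)^*\\\bullet&-W\end{bmatrix}\preceq0,\qquad
\begin{bmatrix}-\mu W&WQ^\top G_{12}-S^{-1}E&\sqrt{\theta^2-1}\,WQ^\top G_{12}\\\bullet&G_{22}&0\\\bullet&\bullet&G_{22}\end{bmatrix}\prec0.
\]
Then $K=YW^{-1}$ renders $\mathcal{S}$ GES for \eqref{eq:hyp}.
\end{corollary}

\begin{IEEEproof}
Take the Schur complement of the last diagonal block in each inequality. Congruences by $W^{-1}$ and $\diag(W^{-1},I)$ then give \eqref{eq:h1} and \eqref{eq:h2} for $R_\lambda=e^{-\mu\chi}W^{-1}$ and $\tau=e^{-\mu\chi}$.
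\end{IEEEproof}

\section{Examples}\label{sec:ex}
\subsection{A ring of three agents}
For $\rho>0$, let $Lv=(\rho(v_1-v_3),\,v_2-v_1,\,v_3-v_2)$. We claim that
\begin{equation}\label{eq:ring}
\kappa(L)=\max\Big\{1,\sqrt{\rho/|\rho-4|}\Big\},
\end{equation}
with the value $\infty$ at $\rho=4$. On the coordinates $y_1=v_1-v_2$ and $y_2=v_1+v_2-2v_3$, the Laplacian acts as $\frac12\left[\begin{smallmatrix}\rho+2&\rho\\\rho-4&\rho+2\end{smallmatrix}\right]$. The modes of $\R^3$ are therefore the nonzero multiples of $\sqrt{\rho-4}\,y_1\pm\sqrt\rho\,y_2$.

Let $\xi=(1,-1,0)$ and $\eta=(1,1,0)$. Every nonzero modal form has $N(\eta)>0$ and $\rho N(\xi)=|\rho-4|N(\eta)$. Every difference form has $D(\eta)\le D(\xi)$, because $\eta_i=|\xi_i|$. A $\theta$-pair thus satisfies $N(\eta)\le\theta^2N(\xi)$, which gives the lower bound in \eqref{eq:ring}. For $\rho\neq4$, this bound is attained by
\[
N=|\rho-4|y_1^2+\rho y_2^2,\qquad D=\max\{\rho,|\rho-4|\}y_1^2+\rho y_2^2.
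\]
Here $D$ is a difference form because $y_1^2+y_2^2=2(v_1-v_3)^2+2(v_2-v_3)^2$. The kernel is $\R\one$, so Lemma~\ref{lem:chain} proves \eqref{eq:ring}.

The test with margin $1$ is therefore valid on this ring exactly when $\rho\le2$. For $\rho=9/2$, the eigenvalues are $0$, $5/2$, and $4$, but $\kappa(L)=3$. Hence orthogonal diagonalizability in \cite{fcp} cannot be weakened to diagonalizability with real spectrum.

For $\rho=4$, the failure is visible with a scalar nonlinearity. Consider
\[
(\partial_t+\partial_\chi)a_i=0,\qquad(\partial_t+\partial_\chi)b_i=h(a_i),\qquad\mathbf{b}(t,0)=0,\qquad\mathbf{a}(t,0)=\tfrac12(L-3I)\mathbf{b}(t,1).
\]
The range of $(L-3I)^2$ is $\R\one$, so this network synchronizes in finite time for every linear $h$, whatever its slope. For $h(a)=|a+\frac12|$, it has the nonsynchronous equilibrium $\mathbf{a}=\xi-\frac12\one$, $\mathbf{b}=\chi\eta$.

\subsection{The network of Ferrante, Casadei, and Prieur}
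The example in \cite[Section~V]{fcp} is \eqref{eq:hyp} with $S=\diag(2,\sqrt2)$, $Q=[1\;\;0]$, $G_{12}=1$, $G_{22}=-2$, and
\[
E=\begin{bmatrix}-\beta\\0\end{bmatrix},\quad B=\begin{bmatrix}2\\0\end{bmatrix},\quad H=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad L=\left[\begin{smallmatrix}0&0&0&0\\-1&2&-1&0\\0&-1&1&0\\-1&0&0&1\end{smallmatrix}\right],
\]
where $\beta=0.1$. We let $\beta>0$ vary. The matrix $L$ is not symmetric, but its blocks on the components $\{1\}$, $\{2,3\}$, and $\{4\}$ are. So $\kappa(L)=1$, and $\Lambda=\{1,(3\pm\sqrt5)/2\}$.

Take $K=[0\;\;-1/3]$, for which $\max_{\lambda\in\Lambda}(1-2\lambda/3)^2=5/9$. Let $R_\lambda=\diag(e^{-\mu\chi},e^{-\mu-\varepsilon\chi})$ with $\varepsilon>0$, and let $\tau=\frac\beta2e^{-\mu\chi}$. Then \eqref{eq:h1} reduces to $\mu+\varepsilon\le\ln(9/5)$, and \eqref{eq:h2} reduces to $\mu>\beta$. The network thus synchronizes for every $h$ with slope in $[0,1]$ whenever $\beta<\ln(9/5)$.

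This threshold is exact for this gain. If $\beta\ge\ln(9/5)$, take $h(q)=q\ln(9/5)/\beta$ and an eigenvector $v$ of $L$ for $(3+\sqrt5)/2$. Then $v\otimes\big((9/5)^{\chi/2},-3/\sqrt5\big)$ is a nonsynchronous equilibrium.

By comparison, the inequalities of \cite[Proposition~3]{fcp} require $\beta<\frac12\ln(9/5)$ for every $K=[k_1\;\;k_2]$. Indeed, their interior condition at $\chi=0$ gives $2\mu R_{11}\tau>(\beta R_{11}/2+\tau)^2$, hence $\mu>\beta$. Taking determinants in their boundary condition gives $e^{-2\mu}\ge\max_{\lambda\in\Lambda}(1+2\lambda k_2)^2\ge5/9$.

\section{Conclusion}
For identical semilinear boundary-actuated agents on a fixed graph with a spanning tree, the eigenvalue test is valid for all well-posed networks precisely when its margin is at least $\kappa(L)$. This characterizes the graphs to which the criterion of \cite{fcp} extends. When $\kappa(L)$ is finite, it also gives analysis and design conditions for hyperbolic agents whose size is that of one agent. Our general counterexamples use vector-valued nonlinearities, and we leave open the optimal margin when only scalar ones are allowed.

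\begin{thebibliography}{99}
\bibitem{fax} J. A. Fax and R. M. Murray, ``Information flow and cooperative control of vehicle formations,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
\bibitem{pecora} L. M. Pecora and T. L. Carroll, ``Master stability functions for synchronized coupled systems,'' \emph{Phys. Rev. Lett.}, vol. 80, 1998.
\bibitem{nishikawa} T. Nishikawa and A. E. Motter, ``Synchronization is optimal in nondiagonalizable networks,'' \emph{Phys. Rev. E}, vol. 73, 2006.
\bibitem{zhang} F. Zhang, H. L. Trentelman, and J. M. A. Scherpen, ``Fully distributed robust synchronization of networked Lur'e systems with incremental nonlinearities,'' \emph{Automatica}, vol. 50, 2014.
\bibitem{wuchua} C. W. Wu and L. O. Chua, ``Synchronization in an array of linearly coupled dynamical systems,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 42, 1995.
\bibitem{wu05} C. W. Wu, ``Synchronization in networks of nonlinear dynamical systems coupled via a directed graph,'' \emph{Nonlinearity}, vol. 18, 2005.
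\bibitem{wu20} C. W. Wu, ``Synchronization in dynamical systems coupled via multiple directed networks,'' arXiv:2011.07206.
\bibitem{demetriou} M. A. Demetriou, ``Synchronization and consensus controllers for a class of parabolic distributed parameter systems,'' \emph{Syst. Control Lett.}, vol. 62, 2013.
\bibitem{pilloni} A. Pilloni, A. Pisano, Y. Orlov, and E. Usai, ``Consensus-based control for a network of diffusion PDEs with boundary local interaction,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{aguilar} L. Aguilar, Y. Orlov, and A. Pisano, ``Leader-follower synchronization and ISS analysis for a network of boundary-controlled wave PDEs,'' arXiv:2005.11658.
\bibitem{kabalan} A. Kabalan, F. Ferrante, G. Casadei, A. Cristofaro, and C. Prieur, ``Leader-follower synchronization of a network of boundary-controlled parabolic equations with in-domain coupling,'' \emph{IEEE Control Syst. Lett.}, vol. 6, 2022.
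\bibitem{deutscher} J. Deutscher, ``Robust cooperative output regulation for a network of parabolic PDE systems,'' arXiv:2010.11103.
\bibitem{bi} Y. Bi, J. Zheng, G. Zhu, and J. Zhang, ``Robust synchronization for multi-agent systems governed by PDEs with observable and unobservable disturbances,'' arXiv:2605.19992.
\bibitem{fcp} F. Ferrante, G. Casadei, and C. Prieur, ``Synchronization of identical boundary-actuated semilinear infinite-dimensional systems,'' \emph{IEEE Control Syst. Lett.}, doi:10.1109/LCSYS.2021.3081481. Numbering refers to the extended version, arXiv:2104.07099.
\bibitem{schaub} M. T. Schaub \emph{et al.}, ``Graph partitions and cluster synchronization in networks of oscillators,'' \emph{Chaos}, vol. 26, 2016.
\bibitem{pazy} A. Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, 1983.
\bibitem{bastin} G. Bastin and J.-M. Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.
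\bibitem{pham} Q.-C. Pham and J.-J. Slotine, ``Stable concurrent synchronization in dynamic system networks,'' \emph{Neural Networks}, vol. 20, 2007.
\bibitem{datko} R. Datko, ``Extending a theorem of A. M. Liapunov to Hilbert space,'' \emph{J. Math. Anal. Appl.}, vol. 32, 1970.
\bibitem{mironchenko} A. Mironchenko and F. Wirth, ``Non-coercive Lyapunov functions for infinite-dimensional systems,'' \emph{J. Differential Equations}, vol. 266, 2019.
\bibitem{desouza} C. E. de Souza and L. Xie, ``On the discrete-time bounded real lemma with application in the characterization of static state feedback $H_\infty$ controllers,'' \emph{Syst. Control Lett.}, vol. 18, 1992.
\bibitem{pritchard} A. J. Pritchard and S. Townley, ``Robustness of linear systems,'' \emph{J. Differential Equations}, vol. 77, 1989.
\bibitem{horn} R. A. Horn and C. R. Johnson, \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.
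\bibitem{megretski} A. Megretski and S. Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Syst. Estim. Control}, vol. 3, 1993.
\bibitem{ryu} E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson, ``Operator splitting performance estimation: Tight contraction factors and optimal parameter selection,'' \emph{SIAM J. Optim.}, vol. 30, 2020.
\bibitem{kirszbraun} M. D. Kirszbraun, ``\"Uber die zusammenziehende und Lipschitzsche Transformationen,'' \emph{Fund. Math.}, vol. 22, 1934.
\end{thebibliography}

\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{lem:chain}]
The modes of unit norm form a finite union of spheres. Each of the two cones is thus generated by a compact set of nonnegative forms of trace one, and is therefore closed. Normalizing pairs by $\tr N=1$ and passing to a convergent subsequence shows that a finite $\theta(V)$ is attained.

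The null space of a modal form is $L$-invariant, and that of a difference form is defined by equations $v_i=v_j$. So the kernel of a pair on $V$ is a cluster subspace strictly contained in $V$. If $\kappa(L)\le\theta$, taking successive kernels produces \eqref{eq:chain}.

Conversely, suppose that \eqref{eq:chain} is given, and let $V\ne\R\one$ be a cluster subspace. Let $k$ be the last index with $V\subset V_k$. Each mode of $V_k$ restricts to a mode of $V$ or to zero. Since $V\not\subset V_{k+1}$, the $k$th pair restricts to a $\theta$-pair on $V$.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Proposition~\ref{prop:classes}]
(i) Order the components $C_1,\dots,C_s$ so that $L$ is block lower triangular. Then $L_1\one=0$, and the other diagonal blocks are nonsingular. Let $V_0=\R^n$, and let $V_k$ consist of the vectors that are constant on $C_1\cup\dots\cup C_k$. For $v\in V_k$, the vector $Lv$ vanishes on that union, so $V_k$ is a cluster subspace. For all $y$,
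\begin{equation}\label{eq:cond}
\|U_k^{-1}\|^{-2}|U_k^{-1}\Delta_k^{-1}y|^2\le|\Delta_k^{-1}y|^2\le\|U_k\|^2|U_k^{-1}\Delta_k^{-1}y|^2.
\end{equation}

For $k\ge2$ and $v\in V_{k-1}$, put $y(v)=v|_{C_k}-c\one$, where $c$ is the value of $v$ on $C_1$. Then $y(Lv)=L_ky(v)$, so the entries of $U_k^{-1}\Delta_k^{-1}y$ are modes of $V_{k-1}$. The middle term of \eqref{eq:cond} is a difference form. We obtain a $\|U_k\|\|U_k^{-1}\|$-pair on $V_{k-1}$ with kernel $V_k$.

If $C_1$ is a singleton, then $V_1=V_0$ and no further pair is needed. Otherwise, put $y=v|_{C_1}-c\one$ and minimize each term of \eqref{eq:cond} over $c\in\R$. In the outer terms, only the entry for the eigenvalue $0$ depends on $c$. It is a complex multiple of a real functional that does not vanish at $\one$, so minimization deletes it and leaves a modal form. With $\pi_i=(\Delta_1)_{ii}^{-2}$, the middle term becomes $\sum_{i<j}\pi_i\pi_j(v_i-v_j)^2/\sum_i\pi_i$, with indices in $C_1$. This gives the pair on $V_0$, and Lemma~\ref{lem:chain} applies.

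(ii) Near $L$, the eigenvalues remain real and simple, and real unit left eigenvectors can be chosen continuously. Let $N$ be the sum of the squares of the $n-1$ resulting modes of $L'$. Its matrix has zero row sums and is close to $I-\frac1n\one\one^\top$, so its off-diagonal entries are negative. Thus $N$ is also a difference form, and $(N,N)$ is a $1$-pair with kernel $\R\one$.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Lemma~\ref{lem:modes}]
Let $Z$ be a real matrix commuting with $L$. The bounded operator $Z\otimes I$ preserves $\dom\mathcal{A}$ and commutes with $\mathcal{A}$ there. Hence it commutes with $\mathscr{T}(t)=[\mathscr{T}_{ij}(t)]$. For all $x,x'\in\X$, the matrix $[\langle\mathscr{T}_{ij}(t)x,x'\rangle]$ therefore commutes with every matrix that commutes with $L$. By the double commutant theorem \cite[Section~4.4]{horn}, it is a polynomial in $L$.

Let $I,L,\dots,L^{k_0}$ be a basis of the real polynomials in $L$. Coordinates in this basis are fixed linear combinations of matrix entries. Applying the same combinations to the blocks $\mathscr{T}_{ij}(t)$ gives bounded operators $T_k(t)$ with
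\begin{equation}\label{eq:poly}
\mathscr{T}(t)=\sum_{k=0}^{k_0}L^k\otimes T_k(t).
\end{equation}
Set $\mathscr{T}_\lambda(t)=\sum_k\lambda^kT_k(t)$. If $Lv=\lambda v$ and $v\ne0$, then $\mathscr{T}(t)(v\otimes x)=v\otimes\mathscr{T}_\lambda(t)x$ for $x\in\X_\CC$. So $\mathscr{T}_\lambda$ is a strongly continuous semigroup. Its generator is $\Aop_\lambda$, because $v\otimes x\in(\dom\mathcal{A})_\CC$ if and only if $x\in\dom\Aop_\lambda$.

By \eqref{eq:poly}, $\mathscr{T}(t)$ preserves $\X_V$. So does $(I_n\otimes\Eop)F$, since the agents are identical. The Picard iterates for \eqref{eq:mild} therefore remain in the closed space $\X_V$. Finally, \eqref{eq:poly} gives $\psi\mathscr{T}(t)=\mathscr{T}_\lambda(t)\psi$ on $\X_V$, and applying $\psi$ to \eqref{eq:mild} yields \eqref{eq:modal}.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Lemma~\ref{lem:witness}]
We use a separation argument of the kind behind lossless S-procedures \cite{megretski}. Turning Gram matrices into a worst-case nonlinearity by Lipschitz extension is an idea also used in \cite{ryu}.

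\emph{Step 1: Separation.} Choose a cluster subspace $V\neq\R\one$ with $\theta(V)>\vartheta$. By Assumption~\ref{as:graph}, $V=\R\one\oplus V^\circ$ with $V^\circ:=LV$. Let $m=\dim V^\circ$. The forms \eqref{eq:forms} are unchanged by adding multiples of $\one$ to $v$, so we regard them as forms on $V^\circ$. By Lemma~\ref{lem:chain}, the set
\[
\{(D-N,\ \vartheta^2N-D)\colon N\text{ modal},\ D\text{ a difference form},\ \tr N+\tr D=1\}
\]
is compact and convex. It contains no pair of nonnegative forms, since $V$ has no $\vartheta$-pair. Some linear functional is therefore negative on this set and nonnegative on all pairs of nonnegative forms. It is represented by two positive semidefinite matrices. By compactness, we may perturb both to be positive definite.

Factoring these matrices gives $Y,X\in\R^{n\times m}$, each with columns forming a basis of $V^\circ$, such that
\begin{equation}\label{eq:sep}
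D[Y]-N[Y]+\vartheta^2N[X]-D[X]\le0
\end{equation}
for all modal forms $N$ and difference forms $D$. Here brackets denote the sum of the values of a form at the columns.

\emph{Step 2: The nonlinearity.} Let $\xi_i^\top$ and $\eta_i^\top$ be the rows of $X$ and $Y$. The $\eta_i$ are not all equal, because $V^\circ\cap\R\one=\{0\}$. Taking $N=0$ and $D=(v_i-v_j)^2$ in \eqref{eq:sep} gives $|\eta_i-\eta_j|\le|\xi_i-\xi_j|$. By Kirszbraun's theorem \cite{kirszbraun}, a $1$-Lipschitz map from a subset of $\R^m$ to $\R^m$ has a $1$-Lipschitz extension to $\R^m$. This provides $h$ with $h(\xi_i)=\eta_i$.

\emph{Step 3: The polynomial.} Fix $\lambda\in\Lambda$. The modes with eigenvalue $\lambda$, together with $0$, form a complex vector space $\Psi_\lambda$. Extended complex-linearly, they are exactly the functionals on $V^\circ_\CC$ that annihilate $(L-\lambda I)V^\circ_\CC$. Taking $D=0$ and $N=|\psi|^2$ in \eqref{eq:sep} gives
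\[
\vartheta|\psi X|\le|\psi Y|\qquad\forall\psi\in\Psi_\lambda,
\]
where $\psi$ acts column by column. Hence $\psi Y\mapsto\psi X$ is a well-defined linear map of norm at most $1/\vartheta$ on a subspace of row vectors. Extend it by zero on the orthogonal complement. This gives $Z_\lambda\in\CC^{m\times m}$ with $\|Z_\lambda\|\le1/\vartheta$ and $\psi(X-YZ_\lambda)=0$ for all $\psi\in\Psi_\lambda$.

The columns of $X-YZ_\lambda$ thus lie in $(L-\lambda I)V_\CC^\circ$. As the columns of $Y$ span $V^\circ$, there is $Z'_\lambda$ such that
\begin{equation}\label{eq:jet}
X=YZ_\lambda+(L-\lambda I)YZ'_\lambda.
\end{equation}
We may use the conjugate matrices at $\bar\lambda$, and take real parts when $\lambda$ is real.

Let $m_\lambda$ be the algebraic multiplicity of $\lambda$, so that $\sum_{\lambda\in\Lambda}m_\lambda=n-1$. Hermite interpolation gives a unique matrix polynomial $Z(s)=\sum_{k=0}^{n-2}s^k\Gamma_k^\top$ with
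\[
Z(s)\equiv Z_\lambda+(s-\lambda)Z'_\lambda\pmod{(s-\lambda)^{m_\lambda}}\qquad\forall\lambda\in\Lambda.
\]
It is real by uniqueness, and $\|\Gamma(\lambda)\|=\|Z_\lambda\|\le1/\vartheta$. The spectral projection $\Pi_\lambda$ of $L$ annihilates $(L-\lambda I)^{m_\lambda}$. Together with \eqref{eq:jet}, this gives $\Pi_\lambda\sum_kL^kY\Gamma_k^\top=\Pi_\lambda X$. Since $\sum_{\lambda\in\Lambda}\Pi_\lambda$ is the identity on $V^\circ$, we conclude that $X=\sum_kL^kY\Gamma_k^\top$. Read row by row, this is the middle identity in \eqref{eq:witness}.
\end{IEEEproof}
\end{document}
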